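# Training Through SVD, and Only SVD: A Landscape Classification of Rotation Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that predicts a rotation can be trained through an orthogonalization layer, or it can regress an unconstrained code that is orthogonalized afterwards. Existing analyses compare these options through the Jacobians of a few specific layers. They do not decide whether a layer can obstruct training on a problem that direct regression solves. We answer this question for models that are affine in their parameters. Our main result covers every real-analytic encoder and decoder, in any dimension and with no symmetry assumption, whose decoder is defined off a set of zero hypersurface measure. Such a representation never traps descent at positive loss **if and only if it is the 9D representation with SVD projection**, up to an affine map of the outputs and a positive rescaling of the codes. Without the condition on the domain, nine outputs are still necessary for the squared geodesic loss, whereas continuity requires only five. We also show that 6D Gram-Schmidt has spurious local minima at every error scale with an ordinary linear last layer, and we give a dimension-free guarantee for gradient descent through a clamped SVD layer.

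## 1 Introduction

Rotation estimation requires a map from the Euclidean output of a network to $\mathrm{SO}(3)$. Zhou et al. (2019) showed that this map can have a continuous right inverse only if there are at least five outputs. Many maps pass that test, including 6D Gram-Schmidt (GS), 9D SVD projection (Levinson et al., 2020), and a 10D eigenvector layer (Peretroukhin et al., 2020).

Whether to train through such a map is disputed. Levinson et al. (2020) and Brégier (2021) report strong results with SVD inside the training loop, a method called **SVD-Train**. Gu et al. (2024) obtain better results by regressing the raw matrix. Choy (2026) supports their recommendation by computing the spectrum of the SVD Jacobian and describing the asymmetry of the GS Jacobian.

The conditioning of a Jacobian at one output does not tell us whether training succeeds when many samples share parameters. We therefore ask: *if direct regression can fit the data, which layers can be trained through without creating a barrier to that fit?* We prove the following.

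- **SVD creates no barrier.** Every sample's error is nonincreasing along the segment to the direct regression solution (Theorem 1). Clamped gradient steps never move away from that solution (Proposition 1).
- **SVD is the only layer with this property.** Every other globally defined analytic representation has a trap on a problem with two samples, for every loss that increases with the rotation angle (Theorem 2, part 1). This is our main result.
- **Nine outputs are necessary.** For the squared geodesic loss, this holds even if the decoder is defined only near the valid codes (Theorem 2, part 2).
- **GS fails with a standard last layer**, at any prescribed error scale (Theorem 3).

## 2 Related Work

**Rotation representations.** Brégier (2021) asked what makes a good differentiable map onto $\mathrm{SO}(3)$, and proposed a full-rank Jacobian and connected or convex fibers as criteria. Both GS and SVD satisfy them, although his experiments favor SVD. Geist et al. (2024) compare the gradients of these two layers numerically. The criterion studied here separates them, and it determines the layer.

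**Orthogonalization during training.** The optimization bound of Gu et al. (2024) becomes infinite for every layer that is not locally injective. It therefore treats GS and SVD alike and does not exhibit a bad minimum. Choy (2026) attributes the harm of SVD to the anisotropy and rank deficiency of its Jacobian. We start from the same Jacobian and use its positive semidefiniteness.

**Loss landscapes.** Auer et al. (1996) showed that a nonlinear output unit can create many local minima. Our traps are a variant of the spurious valleys of Venturi et al. (2019). The positive results in Section 4 use the classical monotonicity of maximizers of linear functions (Rockafellar, 1970). Related arguments appear for generalized linear models (Kakade et al., 2011) and softmax policies (Mei et al., 2023). The converse in Section 5 is, to our knowledge, new. It resembles the characterization of Veronese embeddings by tightness (Kuiper, 1970; Little and Pohl, 1971), and our matrices $S_q$ play the role of shape operators. Those results do not apply here, since a general decoder need not maximize anything.

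## 3 Preliminaries

### 3.1 Representations and Traps

Let $\theta(R,R')\in[0,\pi]$ be the angle between two rotations, so that $\langle R,R'\rangle=1+2\cos\theta$ in the Frobenius inner product. An error of $\pi$ is a *half-turn*.

**Definition 1.** A *representation* with $d$ outputs consists of an open set $\Omega\subset\mathbb R^d$ and real-analytic maps $e:\mathrm{SO}(3)\to\Omega$ and $g:\Omega\to\mathrm{SO}(3)$ with $g\circ e=\mathrm{id}$. It is *global* if $\mathbb R^d\setminus\Omega$ has zero $(d-1)$-dimensional Hausdorff measure.

The standard 5D, 6D, 9D and 10D representations are global, since their decoders are undefined only in codimension two.

A *loss* is a continuous, strictly increasing function $\ell$ on $[0,\pi]$ with $\ell(0)=0$. Examples are $\theta$, $\theta^2$ and the squared Frobenius error $4(1-\cos\theta)$.

**Definition 2.** A *realizable problem* consists of finitely many labels $R_i$, weights $m_i>0$ and affine maps $y_i:\mathbb R^k\to\mathbb R^d$, such that some $w^*$ satisfies $y_i(w^*)=e(R_i)$ for all $i$. Its training objective is
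$$\mathcal L(w)=\sum_i m_i\,\ell\big(\theta(g(y_i(w)),R_i)\big),$$
defined where all $y_i(w)\in\Omega$. A *trap* is a nonempty compact set $\mathcal K$ in this domain with
$$0<\min_{\mathcal K}\mathcal L<\min_{\partial\mathcal K}\mathcal L .$$
The representation is *trap-free* for $\ell$ if no realizable problem has a trap.

Affine models include linear last layers and linearized networks. On a realizable problem, direct regression is a convex least-squares problem with optimal value zero, so any trap is caused by the decoder. A trap contains a spurious local minimum, and no continuous descent path starting near that minimum can leave it.

### 3.2 The SVD Backward Pass

Write $M=U\Sigma V^\top$ with $U,V\in\mathrm{SO}(3)$ and *signed* singular values $s_1\ge s_2\ge|s_3|$. The rotation $\hat R=\mathrm{SVDO}^+(M)=UV^\top$ maximizes $\langle M,\cdot\rangle$ on $\mathrm{SO}(3)$, so it is a nearest rotation to $M$. It is unique and analytic on the set $s_2+s_3>0$, which is the domain of the layer.

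Differentiating the symmetry of $\hat R^\top M$ gives the known Jacobian (Levinson et al., 2020; Choy, 2026):
$$JX=U\Phi V^\top,\qquad \Phi_{ij}=\frac{\tilde X_{ij}-\tilde X_{ji}}{s_i+s_j}\ \ (i\ne j),\qquad\Phi_{ii}=0,\qquad \tilde X=U^\top XV. \tag{1}$$
Thus $J$ is symmetric and positive semidefinite, and $JM=J\hat R=0$. If $R$ is a rotation at angle $\theta$ from $\hat R$, then
$$\langle R,JR\rangle=\sum_{i<j}\frac{(\tilde R_{ij}-\tilde R_{ji})^2}{s_i+s_j}\ \ge\ \frac{4\sin^2\theta}{s_1+s_2}. \tag{2}$$
The sign of $s_3$ matters. For $\det M<0$, (1) gives $\|J\|=2/(s_2-|s_3|)$, which corrects Corollary 1 of Choy (2026).

### 3.3 Quaternions

We identify $\mathrm{SO}(3)$ with $\mathbb{RP}^3=S^3/\{\pm1\}$ and write $R(q)$ for the rotation of a unit quaternion $q$. Then $\theta=2\arccos|p\cdot q|$. The tangent space at $q$ is $q^\perp$, with orthogonal projector $P_q$. The half-turns from $p$ form the projective *plane* $p^\perp$, and closed geodesics are projective *lines*.

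The identity $q^\top K(M)q=\langle M,R(q)\rangle$ defines a linear isomorphism $K$ from $\mathbb R^{3\times3}$ to the traceless symmetric $4\times4$ matrices. We have $K(R(p))=4pp^\top-I$, and the nearest rotations to $M$ correspond to the top eigenvectors of $K(M)$ (Horn, 1987).

## 4 SVD-Train Has No Traps

**Theorem 1 (SVD landscape).** *Let $M_i(w)$ be affine with $M_i(w^*)=c_iR_i$ and $c_i>0$. Train through $\mathrm{SVDO}^+$ with any loss.*

1. *Each sample's error is nonincreasing along the segment from any $w$ to $w^*$, however ties are broken. In particular, there are no traps.*
2. *At every local minimum, each error is $0$ or $\pi$.*
3. *For a linear last layer $M_i=Wx_i$ and $\ell=\theta^2$, every local minimum has zero loss.*

*Proof.* Along the segment, a sample's output is a positive multiple of $M+\tau R$, with $\tau$ increasing from $0$ to $\infty$. Let $Q,Q'$ be maximizers at $\tau<\tau'$. Adding
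$$\langle M+\tau R,\,Q-Q'\rangle\ge0\quad\text{and}\quad\langle M+\tau'R,\,Q'-Q\rangle\ge0$$
gives $\langle R,Q'\rangle\ge\langle R,Q\rangle$. A trap cannot contain $w^*$, so the segment from its minimizer would cross its boundary without raising the loss. This proves part 1.

If some error lies in $(0,\pi)$, then (2) shows that it decreases strictly at the start of the segment. This proves part 2.

For part 3, $\theta^2$ is smooth away from half-turns. Near a half-turn of sample $i$, its error is $\pi-|b_i(W)|$, where $b_i=2\arcsin(p_i\cdot q_i(W))$ compares the label and output quaternions. We have $db_i\ne0$, because $J$ has rank three and $x_i\neq0$. Summing over the half-turn samples,
$$\mathcal L(W+tZ)+\mathcal L(W-tZ)-2\mathcal L(W)=-4\pi|t|\sum_i m_i|db_i(Z)|+O(t^2).$$
A local minimum therefore has no half-turn sample. ∎

The gradient of $\frac12\|\hat R-R\|_F^2$ with respect to $M$ is $J(\hat R-R)=J(M-R)$. This is the direct regression gradient multiplied by a positive semidefinite operator, and clamping preserves that structure. For $0<\varepsilon\le2$, define $J_\varepsilon$ by replacing each denominator in (1) with $\max(s_i+s_j,\varepsilon)$, using any signed SVD.

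**Proposition 1 (Clamped gradient descent).** *Take any sequence of samples with outputs $R_t+A_t(w-w^*)$ and $\|A_t\|\le1$. Let $M_t$ and $\theta_t$ be the output and error at $w_t$. Given a weight $\rho\ge0$ on the direct loss and a step size $0<\eta\le(2/\varepsilon+\rho)^{-1}$, set*
$$w_{t+1}=w_t-\eta A_t^\top(J_\varepsilon+\rho I)(M_t-R_t).$$
*Then $\|w_t-w^*\|$ is nonincreasing, and with $B=\|w_0-w^*\|$,*
$$\sum_{t\ge0}\left(\frac{4\sin^2\theta_t}{2+\sqrt2B}+\rho\|M_t-R_t\|_F^2\right)\le\frac{B^2}{\eta}.$$

*Proof.* Put $\Delta=M_t-R_t$ and $G=J_\varepsilon+\rho I$. Since $0\preceq\eta G\preceq I$, expanding the square gives
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\eta\langle\Delta,G\Delta\rangle .$$
Hence $\|\Delta\|_F\le B$ and $s_1+s_2\le2+\sqrt2B$. As $J_\varepsilon M_t=0$, the computation in (2) bounds $\langle\Delta,J_\varepsilon\Delta\rangle$ below by $4\sin^2\theta_t/(2+\sqrt2B)$. Sum over $t$. ∎

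With $\rho=0$, the errors approach the set $\{0,\pi\}$ from every initialization. With any $\rho>0$, they approach zero.

## 5 SVD Is the Only Trap-Free Layer

**Theorem 2 (Classification).** *Let $(e,g)$ be a representation with $d$ outputs.*

1. *Suppose it is global, and let $\ell$ be any loss. It is trap-free for $\ell$ if and only if there is a surjective affine map $L:\mathbb R^d\to\mathbb R^{3\times3}$ such that $g(y)$ is a nearest rotation to $L(y)$ for all $y\in\Omega$, and $L(e(R))$ is a positive multiple of $R$ for all $R$.*
2. *If it is trap-free for $\ell=\theta^2$, then $d\ge9$, whether or not it is global.*

Sufficiency follows from Theorem 1. For necessity, we show that the decoder returns a zero of a vector field on $\mathbb{RP}^3$ that depends linearly on the network output. Topology forces the field of each code to vanish on a plane. We then derive a reciprocity relation between orthogonal quaternions, which identifies the fields as those of a symmetric eigenvalue problem.

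### 5.1 From Traps to Monotonicity

We use homogeneous coordinates. Let $D=d+1$ and $H=\mathbb R^d\times(0,\infty)$, and set
$$E(q)=(e(q),1),\qquad F(y,t)=g(y/t)\quad\text{on }\hat\Omega=\{(y,t)\in H:y/t\in\Omega\}.$$
Then $dF(z)z=0$ and $dF(y,1)E(p)=dg(y)(e(p)-y)$.

For $z\in\hat\Omega$, write $q=F(z)$. The representation is *monotone* if, for all such $z$,
$$p\cdot dF(z)E(p)\ge0\quad\text{whenever }p\cdot q>0. \tag{3}$$
This says that moving toward the code of $p$ does not increase the error relative to $p$. The representation is *weakly monotone* if, for all such $z$,
$$dF(z)E(q)=0,\qquad\text{and}\qquad p\cdot dF(z)E(p)=0\ \text{ whenever }p\cdot q=0. \tag{4}$$
Condition (3) implies (4). For the first identity, let $p$ approach $q$ from every direction. For the second, take limits at both $p$ and $-p$.

**Lemma 1.** *A global representation that is trap-free for some loss is monotone. Any representation that is trap-free for $\theta^2$ is weakly monotone.*

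The proof builds traps from two samples and one parameter; see Appendix A.

### 5.2 Decoders as Zeros of Vector Fields

Assume (4) for the rest of this section. Define
$$\Lambda_q=dF(E(q)),\qquad N_q=\ker\Lambda_q,\qquad \xi_z(q)=\Lambda_qz\quad(z\in\mathbb R^D).$$
Each $\xi_z$ is an analytic vector field on $\mathbb{RP}^3$. We abbreviate $\xi_{E(p)}$ to $\xi_p$. Homogeneity and $F\circ E=\mathrm{id}$ give
$$\Lambda_qE(q)=0,\qquad\Lambda_q\,dE(q)=I. \tag{5}$$
Thus $Y=\{(q,z):z\in N_q\}$ is an analytic vector bundle of total dimension $D$. Let $\mathrm{pr}(q,z)=z$.

For $z\in N_q$, let $S_q(z)=-d\xi_z(q)$. This endomorphism of $q^\perp$ is linear in $z$. The tangent vectors to $Y$ at $(q,z)$ are the pairs $(v,\dot z)$ with
$$\Lambda_q\dot z=S_q(z)v. \tag{6}$$

**Lemma 2.** *We have $S_q(E(q))=I$. Near each $E(q)$, the map $z\mapsto(F(z),z)$ is a local inverse of $\mathrm{pr}$, and*
$$\xi_z(F(z))=0,\qquad S_{F(z)}(z)\,dF(z)=\Lambda_{F(z)}. \tag{7}$$

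*Proof.* By (4), $F$ is constant along trajectories of $\dot z=E(F(z))-z$. These trajectories are therefore segments directed toward $E(F(z))$. For $z$ near the codes, the whole segment lies in $\hat\Omega$. Differentiating $F$ at its endpoint gives the first identity in (7), and differentiating that identity gives the second. Taking $z=E(q)$ gives $S_q(E(q))=I$. By (6), $\mathrm{pr}$ is then a local diffeomorphism at $(q,E(q))$. ∎

**Lemma 3 (Vanishing on half-turns).** *If $p\perp q$, then $\xi_p(q)=0$.*

*Proof.* Let $S=S_q(z)$ with $z\in N_q$. Applying (4) and Lemma 2 at $E(q)-\tau z$ gives $p\cdot(I-\tau S)^{-1}\xi_p(q)=0$ for small $\tau$. Hence
$$p\cdot S^k\xi_p(q)=0\qquad(k\ge0,\ p\perp q). \tag{8}$$
The case $k=0$ says that $\xi_p$ is tangent to the plane $p^\perp$.

If $S$ is not scalar, then $p$ and $S^\top p$ are independent for a dense set of $p\in q^\perp$. By (8), both $\xi_p(q)$ and $S\xi_p(q)$ are orthogonal to them in the three-dimensional space $q^\perp$. By continuity,
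$$S_q(z)\,\xi_p(q)\in\mathbb R\,\xi_p(q)\qquad(p\perp q,\ z\in N_q). \tag{9}$$
This also holds for scalar $S$.

Suppose the open set $O=\{q:\xi_p(q)\neq0\text{ for some }p\perp q\}$ is nonempty. We obtain a contradiction in each of two cases.

**Case 1: every $S_q(z)$ with $q\in O$ is scalar.** Over $O$, the spaces $N'_q=\{z\in N_q:S_q(z)=0\}$ form a bundle of codimension four in $\mathbb R^D$. Let $z(q)$ be a section, and use local coordinates with basis fields $\partial_i$. By (6), $\partial_iz\in N_q$, so we can write $S_q(\partial_iz)=\alpha_iI$. A second use of (6) gives
$$\Lambda_q\partial_j\partial_iz=\alpha_i\partial_j .$$
Symmetry in $i,j$ forces every $\alpha_i$ to vanish. Derivatives of sections of $N'$ therefore stay in $N'$, so $N'_q$ equals a fixed subspace $N'$ on some open set. By analyticity, $\xi_z\equiv0$ for $z\in N'$.

Every $\Lambda_q$ now factors through $\mathbb R^D/N'\cong\mathbb R^4$. Also $E(q)\notin N'$, since $S_q(E(q))=I$. By (5), $E(q)$ and its three partial derivatives form a basis of this quotient at every $q$. Normalizing the image of $E$ gives a local diffeomorphism $\mathbb{RP}^3\to S^3$. It is a covering of a simply connected space, hence a diffeomorphism, which is impossible.

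**Case 2: some $S=S_q(z)$ with $q\in O$ is not scalar.** Fix this $q$. By (9), the sphere of unit vectors $p\perp q$ is covered by the finitely many closed sets on which $\xi_p(q)$ lies in a given real eigenspace of $S$. One of them has interior, so by analyticity it is the whole sphere. The vectors $\xi_p(q)$ thus span at most two dimensions. They span at least two, because $\xi_p(q)\perp p$ and $\xi_p(q)\ne0$ for an open set of $p$.

Write their span as $\{q,n\}^\perp$, where $n\perp q$ is a unit vector. For $p\ne\pm n$, the vector $\xi_p(q)$ is parallel to the cross product $n\times p$ in $q^\perp$. Consequently, for an open set of directions $v\in\{q,n\}^\perp$, there are two independent vectors $p_1,p_2\perp q$ such that both $\xi_{p_i}(q)$ are nonzero multiples of $v$.

Fix such a $v$, let $p$ be either $p_i$, and let $r(t)$ be the integral curve of $\xi_p$ starting at $q$. It stays in $p^\perp$ and has nonzero velocity. For any section $z(t)\in N_{r(t)}$, equations (6) and (9) give $\dot z\in N_{r(t)}\oplus\mathbb RE(p)$. This subspace is therefore constant in $t$:
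$$N_{r(t)}\oplus\mathbb RE(p)=\Lambda_q^{-1}(\mathbb Rv). \tag{10}$$
In particular, $r(t)$ lies in $\{r:\Lambda_qE(r)\in\mathbb Rv\}$, which by (5) is a smooth curve near $q$. The integral curves for $p_1$ and $p_2$ therefore coincide near $q$ as sets. They lie in $p_1^\perp\cap p_2^\perp$, the line through $q$ in direction $v$.

Let $\psi(z)=n\cdot\Lambda_qz$, a nonzero functional. By (10), $\psi$ annihilates $N_r$ along an arc of this line, and by analyticity along the whole line. These lines sweep out an open part of the plane $n^\perp$. So $\psi$ annihilates $N_r$ for every $r\in n^\perp$.

The function $\psi\circ E$ is even on $S^3$, and it vanishes on the great sphere $n^\perp$ because $E(r)\in N_r$. Its differential is nonzero there, because $\mathbb R^D=N_r\oplus\operatorname{im}dE(r)$. Its derivative in direction $n$ is thus a continuous, odd, nowhere zero function on a two-sphere. No such function exists. ∎

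### 5.3 Reciprocity Forces an Eigenvalue Problem

Call the representation *reciprocal* if for each orthonormal pair $q,a$ there is a number $\kappa(q,a)\ne0$ with
$$a\cdot\xi_z(q)=\kappa(q,a)\;q\cdot\xi_z(a)\qquad\text{for all }z\in\mathbb R^D. \tag{11}$$

**Lemma 4.** *If the representation is reciprocal, there are a linear map $\hat L:\mathbb R^D\to\mathbb R^{3\times3}$ and a positive function $c$ such that*
$$\xi_z(q)=c(q)\,P_qK(\hat Lz)q,\qquad \hat LE(p)=\frac{R(p)}{4c(p)}.$$
*The affine map $L(y)=\hat L(y,1)$ is surjective. In particular, $d\ge9$.*

*Proof.* Suppose a field $\zeta$ satisfies (11) and vanishes on $p^\perp$. Taking $a\perp p,q$ shows that $\zeta(q)$ is parallel to $P_qp$. On $G_p=\{q:0<|p\cdot q|<1\}$ we can therefore write
$$\zeta(q)=h(q)(p\cdot q)P_qp,\qquad\text{with }h(q)=\kappa(q,a)h(a)\text{ for orthogonal }q,a\in G_p. \tag{12}$$

**Step 1: normalization.** By Lemma 3, (12) applies to $\xi_p$, giving a coefficient $h(p,q)$ that is analytic where defined. For $q\perp a$, the functions $h(\cdot,q)$ and $h(\cdot,a)$ are proportional on their common domain. Any two points have a common orthogonal point, so all the functions $h(\cdot,q)$ are proportional. Their domains are dense and cover $\mathbb{RP}^3$, and by (5) none vanishes identically. Hence $h(p,q)=\omega(p)c(q)$ for analytic functions $\omega,c$ on $\mathbb{RP}^3$. By continuity,
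$$\xi_p(q)=\omega(p)c(q)(p\cdot q)P_qp\qquad\text{for all }p,q. \tag{13}$$
The identity $S_p(E(p))=I$ gives $\omega c=1$, and we may take $c>0$. Then $\kappa(q,a)=c(q)/c(a)$, so each field $\zeta=\xi_z/c$ satisfies
$$a\cdot\zeta(q)=q\cdot\zeta(a)\qquad(q\perp a). \tag{14}$$

**Step 2: solutions of (14).** The fields $P_qKq$ with $K$ symmetric satisfy (14). We show that there are no other smooth solutions. Fix $p$, and subtract one such field to arrange $\zeta(p)=0$. Subtract another with $Kp=0$ to make $A=d\zeta(p)$ antisymmetric.

For orthonormal $a,v\perp p$, apply (14) to $a$ and $q=p\cos t+v\sin t$. The value and derivative at $t=0$ give
$$p\cdot\zeta(a)=0,\qquad a\cdot Av=v\cdot\zeta(a).$$
In the second identity, the left side is antisymmetric in $a,v$, while the right side is symmetric by (14). Both vanish. Thus $A=0$ and $\zeta$ vanishes on $p^\perp$.

Now (12) applies with $\kappa=1$. Two points of $G_p$ whose span omits $p$ have a common orthogonal point in $G_p$, so $h$ is constant. Then $A=-hI$, which gives $h=0$ and $\zeta=0$.

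**Step 3: the linear map.** The field $P_qKq$ determines $K$ up to a scalar matrix. Taking $K$ traceless defines the linear map $\hat L$, and (13) gives $\hat LE(p)$. The image of $L$ is an affine space containing a positive multiple of every rotation. The four diagonal rotations sum to zero, so this image contains $0$. Rotations span $\mathbb R^{3\times3}$, so $L$ is surjective. ∎

### 5.4 Why Nine Outputs?

**Lemma 5.** *If $D\le9$, the representation is reciprocal.*

*Proof.* Let $q_0,\dots,q_3$ be any orthonormal basis. By (5) and Lemma 3, the vectors
$$E(q_0),\quad E(q_2),\quad E(q_3),\quad dE(q_2)q_3$$
lie in $N_{q_0}\cap N_{q_1}$. They are independent. Indeed, $\Lambda_{q_2}$ kills the first three and sends the last to $q_3$. Lemmas 2 and 3 also give $S_{q_i}(E(q_j))q_1=\delta_{ij}q_1$ for $i,j\in\{0,2,3\}$, which separates the first three.

The map $(\Lambda_{q_0},\Lambda_{q_1})$ takes values in a six-dimensional space and has rank at most $D-4\le5$. So there is a nontrivial relation
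$$v\cdot\Lambda_{q_0}z=v'\cdot\Lambda_{q_1}z\qquad\text{for all }z,$$
with $v\perp q_0$ and $v'\perp q_1$. Both vectors are nonzero, since each $\Lambda_q$ is surjective.

Evaluate at $z=dE(q_0)q_j$ for $j=2,3$. The left side is $v\cdot q_j$, and the right side vanishes by Lemma 3. Hence $v\parallel q_1$. Symmetrically $v'\parallel q_0$, which proves (11). ∎

### 5.5 Global Decoders in Any Dimension

When $D$ is large, reciprocity comes from the behavior of the decoder near its singular set.

**Lemma 6.** *A global monotone representation is reciprocal, and (7) holds throughout $\hat\Omega$.*

*Proof.* **Step 1: analytic continuation.** Let
$$Y_+=\{(q,z)\in Y:\ z\in H,\ S_q(z)\text{ has no eigenvalue in }(-\infty,0]\}.$$
This set is open. It is connected, because each fiber is star-shaped about $E(q)$. By (6), $\mathrm{pr}$ is a local diffeomorphism on it.

The set $\Gamma=H\setminus\hat\Omega$ has zero $(D-1)$-dimensional measure. A closed set with this property does not disconnect a connected $D$-manifold. Thus $\hat\Omega$ and $Y_+\cap\mathrm{pr}^{-1}(\hat\Omega)$ are connected, and Lemma 2 extends by analyticity:

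- (a) Equation (7) holds on $\hat\Omega$. In particular, $S_{F(z)}(z)$ is invertible there.
- (b) If $(q,z)\in Y_+$ and $z\in\hat\Omega$, then $F(z)=q$.

By (3) and density,
$$p\cdot S_q(z)^{-1}\xi_p(q)\ge0\qquad\big((q,z)\in Y_+,\ p\cdot q>0\big). \tag{15}$$
Let $p$ approach $q$ in direction $v$. Using (5), we get $v\cdot S_q(z)^{-1}v\ge0$. Therefore $S=S_q(z)$ satisfies $S+S^\top\succeq0$ on the closure of $Y_+$. This implies $\ker S=\ker S^\top$ there.

**Step 2: a singular point between two codes.** Fix orthonormal $q,a$. By Lemma 3, $E(a)\in N_q$ and $S_q(E(a))=ua^\top$ for some $u\perp q$. Put $z_t=E(q)+tE(a)$.

If $u\cdot a\ge0$, then $(q,z_t)\in Y_+$ for every $t>0$. For large $t$ we have $z_t\in\hat\Omega$ and $F(z_t)\to a$, contradicting (b). Hence $u\cdot a<0$.

Let $t_*=-1/(u\cdot a)$ and $z_*=z_{t_*}$. The matrix $S_q(z_*)=I+t_*ua^\top$ has kernel $\mathbb Ru$, and its transpose has kernel $\mathbb Ra$. Step 1 gives $u\parallel a$, so
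$$S_q(z_t)=I-(t/t_*)\,aa^\top.$$
Multiply (15) by $1-t/t_*$ and let $t\uparrow t_*$. This gives $(p\cdot a)(a\cdot\xi_p(q))\ge0$. The inequality holds for every $a\perp q$, and two linear forms with nonnegative product are linearly dependent. We conclude that
$$\xi_p(q)\in\operatorname{span}(p,q)\qquad\text{for all }p,q. \tag{16}$$

Let $C(s)=q\cos s+a\sin s$. By (16), the two components of $\xi_{z_*}$ orthogonal to $\operatorname{span}(q,a)$ vanish on $C$. Their differentials at $q$ are independent, since $S_q(z_*)=I-aa^\top$. So all zeros of $\xi_{z_*}$ near $q$ lie on $C$.

**Step 3: the singular set has codimension two.** Near $(q,z_*)$ in $Y$, the matrix $S$ has a simple real eigenvalue $\lambda$ near zero, and its other eigenvalues are near one. Replacing $(r,z)$ by $(r,z+\tau E(r))$ adds $\tau$ to $\lambda$. Hence $\mathcal B=\{\lambda=0\}$ is locally a smooth hypersurface in the closure of $Y_+$.

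By (a) and (b), $\mathrm{pr}(\mathcal B)\subset\Gamma$. The measure assumption on $\Gamma$ forces $\mathrm{pr}|_{\mathcal B}$ to have rank at most $D-2$ everywhere. By (6), its differential has kernel of dimension at most one. Its rank is therefore exactly $D-2$.

By the constant rank theorem, $\mathrm{pr}$ maps a neighborhood of $(q,z_*)$ in $\mathcal B$ submersively onto a submanifold of codimension two. Let $T$ be the tangent space of this submanifold at $z_*$. The fiber over $z_*$ is a curve of zeros of $\xi_{z_*}$, so by Step 2 it is an arc of $C$.

Along this arc, $C'(s)$ spans $\ker S=\ker S^\top$. Every $\dot z\in T$ lifts to a tangent vector of $Y$ at each point of the arc. By (6), the functionals
$$\psi_s(z)=C'(s)\cdot\xi_z(C(s))$$
annihilate $T$ for small $s$. By analyticity, they do so for all $s$.

Since $\psi_s(E(q))=-s+O(s^2)$, we have $E(q)\notin T$. The nonzero functionals $\psi_0(z)=a\cdot\xi_z(q)$ and $\psi_{\pi/2}(z)=-q\cdot\xi_z(a)$ both vanish on the hyperplane $T+\mathbb RE(q)$. They are therefore proportional, which is (11). ∎

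*Proof of Theorem 2.* For part 2, suppose $d\le8$. Lemmas 1 and 5 give reciprocity, and Lemma 4 then gives $d\ge9$, a contradiction.

For necessity in part 1, Lemmas 1, 6 and 4 supply the map $L$. They also show that $F(z)$ is an eigenvector of $K(\hat Lz)$ for every $z\in\hat\Omega$. Symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two. Since $\hat L$ is surjective, removing the corresponding points from $\hat\Omega$ leaves a connected dense set. On that set, the position of the selected eigenvalue in the ordered spectrum is constant. Near a code it is the top eigenvalue. By continuity, $F(z)$ is a top eigenvector everywhere, so $g(y)$ is a nearest rotation to $L(y)$. ∎

**Remark 1 (Globality is needed for uniqueness).** Take $e(p)=p^{\otimes4}$, and let $g(y)$ maximize $\langle y,q^{\otimes4}\rangle$ on the open set where the maximizer in $\mathbb{RP}^3$ is unique and nondegenerate. The proof of Theorem 1, part 1, shows that this representation is trap-free. Its fields are $\xi_p(q)=(p\cdot q)^3P_qp$, which do not have the form (13), so it is not equivalent to SVD.

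## 6 Gram-Schmidt Traps

The traps of Theorem 2 use specially chosen affine models and may involve large errors. For GS, neither feature is needed.

**Theorem 3 (Traps for a linear last layer).** *Fix a loss and angles $0<\theta_1<\theta_2<\pi$. There is a finite weighted dataset with features $x_i\in\mathbb R^{15}$, whose labels $R_i$ are a linear function of the features, with the following properties for the model $W\mapsto\mathrm{GS}(Wx_i)$.*

1. *The objective has a local minimum whose largest error lies in $(\theta_1,\theta_2)$.*
2. *From a nonempty open set of initializations, the largest error stays in this interval along every continuous path of nonincreasing loss.*

The proof is in Appendix B. On the same data, direct regression reaches zero loss and SVD-Train satisfies Theorem 1.

If we place $k$ copies of the dataset on disjoint feature coordinates, gradient flow decouples across copies. From a standard Gaussian initialization, GS then fails to approach zero loss with probability at least $1-(1-\gamma)^k$, where $\gamma>0$ is the Gaussian measure of the open set in part 2.

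| Representation | Outputs | Trap-free | Source |
|---|---|---|---|
| Any representation | $\le8$ | No, for $\theta^2$ | Theorem 2 |
| Any global representation | $\le8$ | No, for every loss | Theorem 2 |
| Gram-Schmidt | 6 | No; also fails with a linear last layer | Theorems 2, 3 |
| SVD | 9 | Yes, for every loss | Theorem 1 |
| Symmetric-matrix eigenvector | 10 | Yes; it is SVD after a linear map | Theorem 1 |

## 7 Discussion

**Should orthogonalization be removed during training?** The answer depends on the layer. For GS, removing it can eliminate a real barrier. For SVD, no such barrier exists on realizable problems, and the direction error caused by clamping leaves the guarantee of Proposition 1 intact. Direct regression may still be faster, and it avoids stationary half-turns. Our results are therefore compatible with the experiments of Gu et al. (2024).

**Limitations.** We assume analytic representations, affine models, and labels that direct regression can fit. We do not analyze feature learning. Theorem 2 quantifies over all affine models, and we do not claim the same classification for linear last layers alone. We also leave open whether every global representation other than SVD has traps with arbitrarily small errors.

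## 8 Conclusion

Among global analytic rotation representations, the absence of traps on realizable problems characterizes SVD projection. The requirement fixes both the decoder and the minimum number of outputs. Five outputs suffice to represent rotations continuously, and nine are necessary and sufficient to train through the decoder without traps.

## Appendix A: Proof of Lemma 1

A *sample* $(y,p)$ has label $p$ and output $y(t)=y+t(e(p)-y)$. Any finite collection of samples is a one-parameter problem realized at $t=1$.

**Global representations.** Suppose (3) fails. Then some sample $(y,p)$ has an error with positive derivative at $t=0$, and this persists when $y$ is perturbed. The lines through $e(p)$ that meet $\mathbb R^d\setminus\Omega$ fill a Lebesgue null set, because their union is a locally Lipschitz image of $(\mathbb R^d\setminus\Omega)\times\mathbb R$. We may therefore assume that $y(t)\in\Omega$ for all real $t$. Let $G(t)$ be this sample's loss, and choose $a>0$ with $G(-a)<G(0)$.

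Pick $u$ with $dg(e(p))u\ne0$, and let $\beta(s)$ be the loss of the output $e(p)+su$ against $p$. For some $s_0>0$, the function $\beta$ is continuous on $[0,s_0]$ and vanishes only at $0$. Choose $m$ with $m\beta(s_0)>\ell(\pi)$. Then choose $0<\delta<s_0/(1+a)$ so small that
$$m\beta(\delta(1+a))<G(0)-G(-a).$$
Adding the sample $(e(p)+\delta u,p)$ with weight $m$ gives $\mathcal L(t)=G(t)+m\beta(\delta(1-t))$. This objective is positive on $[1-s_0/\delta,\,0]$. It exceeds $G(0)$ at both endpoints and is below $G(0)$ at $-a$. The interval is a trap.

**Arbitrary domains, with $\ell=\theta^2$.** Suppose the first identity in (4) fails at $(y,1)$. The sample $(y,g(y))$ then has zero loss at $t=0$ and positive loss at $t=\pm a$ for small $a$. Add a sample $(y,p)$ with $p\ne g(y)$, whose loss is positive on $[-a,a]$ when $a$ is small. A large weight on the first sample makes this interval a trap.

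Suppose the second identity fails. Then for some sample $(y,p)$, the function $b(t)=2\arcsin(p\cdot g(y(t)))$ satisfies $b(0)=0$ and $b'(0)\ne0$. Choose the sign of $p$ so that $b'(0)>0$. For small $\delta>0$, the losses of the samples $(y(\pm\delta),p)$ near $t=0$ are
$$G_\pm(t)=\big(\pi\mp b(\pm\delta+(1\mp\delta)t)\big)^2.$$
As $\delta\to0$,
$$G_\pm'(0)\to\mp2\pi b'(0),\qquad G_\pm''(0)\to2b'(0)^2\mp2\pi b''(0).$$
Give the samples weights $1$ and $-G_+'(0)/G_-'(0)$, the second of which tends to $1$. Then $\mathcal L'(0)=0$ and $\mathcal L''(0)\to4b'(0)^2>0$. Since $\mathcal L(0)>0$, a small interval about $0$ is a trap. ∎

## Appendix B: Proof of Theorem 3

Use features $x=(M,R)\in\mathbb R^{3\times2}\times\mathbb R^{3\times3}$ with label $R$, and let $W_0x=M$. Let $\mathcal T$ be the group of upper triangular $2\times2$ matrices with positive diagonal. Since $\mathrm{GS}(MT)=\mathrm{GS}(M)$ for $T\in\mathcal T$, the objective is invariant under the action $(WT)x=(Wx)T$.

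**Step 1: fitted samples.** Take $R=\mathrm{GS}(M)$. A small perturbation $W_0+Z$ keeps this sample's error at zero exactly when $R^\top(Zx)$ is upper triangular, which is a linear condition on $Z$. Let $\mathcal Z$ be the space defined by these conditions over all rank-two $M$. Choose finitely many samples that already define $\mathcal Z$.

Write $Zx=A(M)+B(R)$ for $Z\in\mathcal Z$. Rescaling $M$ shows that $A$ and $B$ lie in $\mathcal Z$ separately. If $M=(m_1,m_2)$, the $k$th column $A_{k1}m_1+A_{k2}m_2$ of $A(M)$ lies in $\operatorname{span}(m_1,m_2)$, and the first column is parallel to $m_1$. Rescaling and varying $m_1,m_2$ independently shows that every $A_{kj}$ is scalar and $A_{12}=0$.

Thus $\mathcal Z$ is the direct sum of the tangent space of the orbit $W_0\mathcal T$ and a space $\mathcal Z_0$ of maps that depend only on $R$. Choose a complement $\mathcal V$ of that tangent space with $\mathcal Z_0\subset\mathcal V$. Then $\mathcal V\cap\mathcal Z=\mathcal Z_0$.

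**Step 2: misfitted samples.** Fix $\theta_0\in(\theta_1,\theta_2)$, and let $P_\varphi$ be the rotation by $\theta_0$ about $(0,\cos\varphi,\sin\varphi)$. For a label $R$, write $RP_\varphi=(u_1,u_2,u_3)$ and take
$$M=(u_1,\ cu_1+\delta u_2),\qquad c\in\{0,1\},\quad0<\delta\le1.$$
At $W_0+\delta Z$, the predicted rotation is
$$\mathrm{GS}\big(u_1+\delta(Zx)_1,\ u_2+(Zx)_2-c(Zx)_1\big), \tag{17}$$
where subscripts denote columns. At $Z=0$ its error is $\theta_0$.

Let $Zx=B(R)$ with $B$ in a small ball. As $\delta\to0$, (17) converges uniformly to $RP_\varphi X_\tau$, where $X_\tau$ is a rotation by $\tau$ about the first coordinate axis. Here $\tau=0$ exactly when
$$u_3\cdot\big(B(R)_2-cB(R)_1\big)=0. \tag{18}$$
The axes of $P_\varphi$ and $X_\tau$ are orthogonal, so the limiting error satisfies $\cos(\theta/2)=\cos(\theta_0/2)\cos(\tau/2)$. It exceeds $\theta_0$ unless (18) holds.

The third column of $P_\varphi$ is
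$$\big(\sin\theta_0\cos\varphi,\ \ (1-\cos\theta_0)\sin\varphi\cos\varphi,\ \ \cos\theta_0+(1-\cos\theta_0)\sin^2\varphi\big),$$
and these vectors span $\mathbb R^3$ as $\varphi$ varies. So (18) for all $R,\varphi,c$ forces $B=0$. Choose finitely many triples $(R,\varphi,c)$ that already force this.

**Step 3: the barrier.** Let $\mathcal K=\{W_0+\delta Z:Z\in\mathcal V,\ \|Z\|\le r\}$, and let $\partial\mathcal K$ be its relative boundary. Choose $r$ small and then $\delta$ small. By (17), throughout $\mathcal K$ the misfitted errors lie in $(\theta_1,\theta_2)$, and the fitted errors lie below $\theta_1$.

By Step 2 and compactness, the total misfitted loss on $\partial\mathcal K\cap(W_0+\mathcal Z_0)$ exceeds its value at $W_0$. Consider the compact part of $\partial\mathcal K$ where it does not exceed that value. By Step 1, the fitted loss is bounded away from zero there. A large weight on the fitted samples therefore gives
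$$\mathcal L(W_0)<\mu:=\min_{\partial\mathcal K}\mathcal L .$$
For small $\delta$, the map $(W,T)\mapsto WT$ is a local diffeomorphism at relative interior points $W$ of $\mathcal K$. A minimizer over $\mathcal K$ is thus a local minimum in the full parameter space. This proves part 1.

The set $\mathcal U=\mathcal{KT}\cap\{\mathcal L<\mu\}$ is open and nonempty. It is also closed in $\{\mathcal L<\mu\}$. To see this, suppose $W_nT_n\to W$ in the domain of $\mathcal L$, and pass to a subsequence along which $W_n$ converges in $\mathcal K$. For any one feature $x$, both $W_nx$ and $(W_nx)T_n$ have limits of rank two. Hence $T_n$ converges in $\mathcal T$, and $W\in\mathcal{KT}$. A continuous path of nonincreasing loss that starts in $\mathcal U$ therefore stays in $\mathcal U$, which proves part 2. ∎
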